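# Sharp Rank-Dependent Thresholds for Spurious Attractors in Personalized Multi-Agent Average Reward TD-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study TD learning for heterogeneous agents whose value weights span an unknown $r$-dimensional subspace. We ask when PMAAR-TD, the joint update of subspace and local heads proposed by Wang, Yang and Su, has a stable equilibrium at a wrong answer. Let $\varepsilon$ be the relative distance of the agents' TD matrices from a multiple of the identity. For symmetric matrices the update is a gradient method, and $\varepsilon<1/2$ is known to exclude spurious minima at every rank.

We show that no such constant exists for TD learning. The threshold is $\Theta(1/\log r)$ for an arbitrary ratio of the two stepsizes. It is $\Theta(\log\log r/\log r)$ for the ratio prescribed for PMAAR-TD, and no tuning improves this order. Consequently, with whitened features, TD($L$) needs a lookahead of $\Theta(\log\log r)$ mixing times to remove all stable spurious equilibria. Our examples are on-policy, exactly realizable, and have a common reward and a common stationary distribution.

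## 1 Introduction

Robots or vehicles deployed in different places need different value functions, although these functions may have much in common. One way to exploit this is to learn a shared subspace together with a small head for each agent. Wang, Yang and Su (2026a) propose such a method for average-reward policy evaluation, PMAAR-TD, and state a convergence rate for arbitrary initialization.

The factorization makes the problem nonconvex. In supervised learning this is harmless when the loss is well conditioned, whatever the rank (R. Y. Zhang, 2021). TD updates are not gradients, but they approach gradients as the lookahead $L$ grows. One might therefore expect a fixed number of mixing times to suffice.

> *Question: How close to isotropic regression must the agents' TD updates be before joint linear approximation loses its stable wrong answers?*

We answer this question up to absolute constants. Our contributions are as follows.

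- We construct instances with deviation $\varepsilon=O(\log\log r/\log r)$ that have a spurious equilibrium which is stable for **every** stepsize ratio. Its largest principal angle to the true subspace is $\pi/2$. From an open set of initializations, the stochastic algorithm stays near it for the whole run with probability tending to one. For any ratio fixed in advance, $\varepsilon=O(1/\log r)$ is enough.
- We prove that both orders are optimal. Below them, every spurious equilibrium is linearly unstable. The thresholds do not depend on the feature dimension, the number of agents, or the conditioning of the true weights.
- For whitened features and mixing rate $\rho$, we determine the critical lookahead up to an additive constant. It is $(\log\log r-\log\log\log r)/\log(1/\rho)$.

Our examples satisfy all four standing assumptions of Wang et al. (2026a). Their main theorem also requires $L=K$ and $\max\{30,120U_\omega^4\}\le\lambda K\alpha/(2r)$, in the notation recalled below. Since $L\lambda\le\|A_L^k\|\le2$ and $\alpha\le U_\omega^2$, this forces $30\le U_\omega^2\le1/120$. That condition therefore has to be relaxed, and our examples limit how far any relaxation can go.

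## 2 Related Work

**Personalization through shared representations.** Collins et al. (2021) analyze alternating updates for isotropic regression. T. T. Zhang et al. (2023) show that non-isotropic data bias these updates, and prove local convergence after whitening. In reinforcement learning, Xiong et al. (2025) study a two-timescale TD method, and Wang et al. (2026b) use the discounted analogue of PMAAR-TD as a critic.

**Low-rank landscapes.** For matrix sensing, the sharp restricted isometry threshold for the absence of spurious local minima is $1/2$ at every rank (R. Y. Zhang, 2021). See Ha et al. (2020) and T. Zhang (2024) for rectangular factorizations. These arguments find one direction of negative curvature, which proves instability when the Jacobian is symmetric. Our Lemma 1 is an Eckart–Young argument in the same spirit.

**Non-reversibility.** Nonlinear TD can diverge (Tsitsiklis and Van Roy, 1997). Brandfonbrener and Bruna (2020) give sufficient conditions for convergence in terms of reversibility and multi-step returns.

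Our logarithm has a classical source. The symmetric part of an $n\times n$ nilpotent matrix can exceed its skew part in norm by a factor of order $\log n$ (Kahan, 1973). Our first example uses Kahan's matrix. Our instability proof adapts the determinant and Phragmén–Lindelöf methods of Carleman and Matsaev (see Gohberg and Krein, 1970).

## 3 Problem Setup and Preliminaries

**Multi-agent TD learning.** We use the model of Wang et al. (2026a). There are $K$ agents with a common state space, policy, reward $|R|\le U_r$, and feature map $\phi$ into $\mathbb R^d$. Under the policy, agent $k$ has kernel $P^k$, stationary distribution $\mu^k$, and average reward $J^k$. Its value function is exactly linear:
$$V^k(s)=\sum_{t\ge0}\mathbb E[R(s_t,a_t)-J^k\mid s_0=s]=\phi(s)^\top z^k .$$
The weights $z^1,\dots,z^K$ span the column space of an orthonormal $B^*\in\mathbb R^{d\times r}$. The TD($L$) matrix of agent $k$ is
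$$A_L^k=\mathbb E_{s_0\sim\mu^k}\big[\phi(s_0)(\phi(s_L)-\phi(s_0))^\top\big].$$

**Deviation.** An instance has *deviation at most* $\varepsilon$ if, for some $\nu>0$,
$$M^k:=-A_L^k/\nu\quad\text{satisfies}\quad\|M^k-I\|\le\varepsilon\quad\text{for all }k. \tag{1}$$
Here $\|\cdot\|$ is the spectral norm. Throughout, $0<\varepsilon<1$, $r\ge3$, and logarithms are natural.

## 4 Algorithm: PMAAR-TD and Its Mean Dynamics

In iteration $t$, agent $k$ observes $L$ transitions and forms
$$\delta_t^k=\sum_{\ell<L}(r^k_{t,\ell}-\eta_t^k)+(\phi(s^k_{t,L})-\phi(s^k_{t,0}))^\top B_t\omega_t^k .$$
The estimate $\eta_t^k$ tracks the average reward with stepsize $\gamma$. The other updates are
$$\omega^k_{t+1}=\Pi_{U_\omega}\Big(\omega_t^k+\tfrac{\beta}{L}\delta_t^kB_t^\top\phi(s^k_{t,0})\Big),\qquad
B_{t+1}=\mathrm{QR}\Big(B_t+\tfrac{\zeta}{KL}(I-B_tB_t^\top)\sum_k\delta_t^k\phi(s^k_{t,0})\omega_t^{k\top}\Big). \tag{2}$$
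Here $\Pi_{U_\omega}$ projects onto a ball, and QR returns the orthonormal factor, with the triangular factor having positive diagonal. The stepsize ratio is $c=\beta/\zeta$.

**Mean dynamics.** Put $W=K^{-1/2}[\omega^1,\dots,\omega^K]$ and $Z=K^{-1/2}[z^1,\dots,z^K]$. Let $\mathcal M$ multiply the $k$-th column of a matrix by $M^k$. At $\eta^k=J^k$, the stationary mean of $\delta_t^k\phi(s^k_{t,0})$ is $A_L^k(B\omega^k-z^k)$. After rescaling time, the mean dynamics are
$$\dot W=-cB^\top G,\qquad \dot B=-(I-BB^\top)GW^\top,\qquad G=\mathcal M(BW-Z). \tag{3}$$
We take $U_\omega>\frac{1+\varepsilon}{1-\varepsilon}\max_k\|z^k\|$. Then $\|\omega^k\|$ decreases whenever it is at least $U_\omega$, so the projection plays no role in (3).

**Equilibria.** A pair $(B,W)$ is an equilibrium exactly when $B^\top G=0$ and $GW^\top=0$. It is *spurious* if $BW\ne Z$.

The dynamics commute with the changes of basis $(B,W)\mapsto(BO,O^\top W)$, for $O$ orthogonal. Modulo these, a perturbation is a change $\Xi$ of $W$ and a change $Y$ of $B$ with $B^\top Y=0$. With $\Delta=B\Xi+YW$, the linearization at an equilibrium is
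$$\dot\Xi=-c\big(B^\top\mathcal M\Delta+Y^\top G\big),\qquad \dot Y=-(I-BB^\top)(\mathcal M\Delta)W^\top-G\Xi^\top. \tag{4}$$
The equilibrium is *stable* if all eigenvalues of (4) have negative real part, and *unstable* if one has positive real part. From (4),
$$\tfrac12\tfrac{d}{dt}\big(\|\Xi\|_F^2/c+\|Y\|_F^2\big)=-\langle\Delta,\mathcal M\Delta\rangle-2\langle G,Y\Xi\rangle. \tag{5}$$

## 5 Stability Analysis

We adopt the four assumptions of Wang et al. (2026a).

**Assumption 1 (Exploration).** For some $\lambda>0$, $x^\top A_L^kx\le-L\lambda\|x\|^2$ for all $x$ and $k$.

**Assumption 2 (Uniform ergodicity).** For some $m>0$ and $\rho\in(0,1)$, $d_{TV}((P^k)^\tau(s,\cdot),\mu^k)\le m\rho^\tau$ for all $s,\tau,k$.

**Assumption 3.** $\|\phi(s)\|\le1$ for all $s$.

**Assumption 4.** $\sigma_r(Z)^2\ge\alpha>0$.

Assumption 1 is equivalent to (1) holding for some $\varepsilon<1$. The stepsizes prescribed for PMAAR-TD satisfy $\alpha/(4r)\le c\le\alpha/(2r)$, $\zeta=\Theta(T^{-1/2})$ and $\gamma=\log T/(2T)$.

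We call an instance *whitened and $\rho$-mixing* if it satisfies these assumptions with $m=1$ and, for all $k$,
$$\mathbb E_{\mu^k}\phi=0,\qquad \mathbb E_{\mu^k}\phi\phi^\top=\nu I,\qquad \|P^k-\mathbf 1\mu^k\|_{L^2(\mu^k)}\le\rho .$$
By Cauchy–Schwarz, its deviation is at most $\rho^L$.

### 5.1 Main Stability Results

At a spurious equilibrium, write $g=\|G\|$ and $\sigma=\sigma_r(W)$.

**Lemma 1 (Geometry of spurious equilibria).** *At every spurious equilibrium,*
$$\sigma\le\frac{\varepsilon g}{1-\varepsilon^2},\qquad g\ge\frac{1-\varepsilon^2}{2}\sqrt\alpha,\qquad \|G\|_F\le\frac{1+\varepsilon}{1-\varepsilon}\sqrt{2r}\,g .$$

Let $u,v$ be top singular vectors of $G$, and let $p$ be a left singular vector of $W$ for $\sigma$. At $Y=up^\top$ and $\Xi=-\frac g{1+\varepsilon}pv^\top$, the right side of (5) is at least $g^2/(1+\varepsilon)-(1+\varepsilon)\sigma^2$. This is positive when $\varepsilon<1/2$.

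If every $M^k$ is symmetric, as for reversible chains, then (4) is self-adjoint in the norm of (5), and we recover the known bound $1/2$. In general the growth may be only transient. The next lemma shows that this requires a large rank.

**Lemma 2 (Instability).** *There is an absolute constant $c_1\in(0,1/240]$ with the following property. Let $\varepsilon\le c_1$. At a spurious equilibrium, put $q=\min\{c,g^2\}$, and let $w_0$ be the positive root of*
$$(w+c)(w+\sigma^2)=cg^2 .$$
*Then $w_0\ge q/2$. If $2\le\Lambda\le4w_0/q$ and $\varepsilon\le c_1\log\Lambda/\log r$, then (4) has an eigenvalue with real part greater than $q/8$.*

We build the examples in two stages. A *linear model* is a finite list of pairs $(M^k,z^k)$ with dynamics (3), without any underlying Markov chain. A *trap* is a stable equilibrium with $\|B_\perp^{*\top}B\|=1$. At a trap, $\|BW-Z\|_F^2\ge\alpha$.

**Lemma 3 (Traps in linear models).** *For all sufficiently large $n$, the following hold.*

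*(a) For each $c>0$, some linear model of rank $n$, with identical matrices $M^k$ and deviation at most $\pi/(2\log n-2)$, has a trap.*

*(b) In each dimension at least $n+2$, some linear model of rank $n$ with deviation at most $7\log\log n/\log n$ has an equilibrium that is a trap for every $c>0$.*

**Lemma 4 (Realization).** *Let $L\ge1$ and $\rho\in(0,1)$. Take a linear model with deviation at most $\rho^L/2$, and one of its equilibria. There is a whitened $\rho$-mixing instance, with rank and dimension larger by one and a common stationary distribution, that has an equilibrium which is a trap for every $c$ for which the given one is.*

These lemmas give matching bounds.

**Theorem 5 (Below the threshold).** *There is an absolute constant $c_0>0$ such that, in either case below, every spurious equilibrium is unstable, with an eigenvalue of real part greater than $\min\{c,\alpha\}/40$:*

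*(a) $\varepsilon\le c_0/\log r$, and $c>0$ is arbitrary;*

*(b) $\varepsilon\le c_0\log\log r/\log r$, and $c\le\alpha/(2r)$.*

**Theorem 6 (Above the threshold).** *There is an absolute constant $r_0$ such that the following hold for all $r\ge r_0$, $L\ge1$ and $\rho\in(0,1)$.*

*(a) If $\rho^L\ge4/\log r$, then for each $c>0$ some whitened $\rho$-mixing instance of rank $r$ has a trap. Its matrices $A_L^k$ can be taken arbitrarily close to one another.*

*(b) If $\rho^L\ge15\log\log r/\log r$, then for each $d\ge r+2$ some whitened $\rho$-mixing instance of rank $r$ and dimension $d$ has an equilibrium that is a trap for every $c>0$.*

These instances have deviation at most $\rho^L$. Both parts of Theorem 5 are therefore sharp up to constants, for every $L$. Solving the inequalities in the two parts (b) for $L$ gives the critical lookahead.

**Corollary 7 (Lookahead).** *Fix $\rho$. Let $L^*$ be the least $L$ for which no whitened $\rho$-mixing instance of rank $r$ has a stable spurious equilibrium with $c\le\alpha/(2r)$. As $r\to\infty$,*
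$$L^*=\frac{\log\log r-\log\log\log r}{\log(1/\rho)}+O(1).$$

Finally, Markovian noise at the prescribed stepsizes does not free the algorithm.

**Corollary 8 (The stochastic algorithm).** *On an instance from Theorem 6(b), run (2) for $T$ iterations with $\zeta=\Theta(T^{-1/2})$, $\gamma=O(\zeta)$, and any fixed $c>0$. There is a nonempty open set of initializations, independent of $T$, from which*
$$\mathbb P\big(\|B_\perp^{*\top}B_t\|\ge0.99\ \text{ for all }t\le T\big)\to1\qquad(T\to\infty).$$

## 6 Conclusion and Discussions

We determined the order of the deviation at which PMAAR-TD acquires stable spurious equilibria. Unlike the threshold for gradient methods, it tends to zero with the rank. A convergence theorem for arbitrary initialization must therefore assume a rank-dependent bound on the deviation, or further structure such as reversibility.

The results have three limits. The constants are not optimized, and our $r_0$ is large. The basins of the traps may be very small, so we make no claim about failure under random initialization. Theorem 5 concerns equilibria, and we leave open whether periodic or more complicated attractors occur at smaller deviations.

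# Appendices

Auxiliary symbols are local to each appendix.

## A Proof of Lemma 1 (Geometry of Spurious Equilibria)

Let $D=BW-Z\neq0$. By (1), $\|G-D\|_F\le\varepsilon\|D\|_F$, so $G\ne0$. With $\ell=1/(1-\varepsilon^2)$, expanding the squares gives
$$\|D-\ell G\|_F^2-\varepsilon^2\ell^2\|G\|_F^2=\ell\big(\|G-D\|_F^2-\varepsilon^2\|D\|_F^2\big)\le0 .$$
Mirsky's inequality, $\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le\|X-X'\|_F^2$, now yields
$$\sum_i\big(\sigma_i(BW-\ell G)-\sigma_i(Z)\big)^2\le\varepsilon^2\ell^2\|G\|_F^2. \tag{6}$$

Let $g_i$ be the nonzero singular values of $G$. The matrices $BW$ and $G$ have orthogonal column spaces and orthogonal row spaces. Hence the nonzero singular values of $BW-\ell G$ are those of $W$ together with the numbers $\ell g_i$.

For the first claim we may assume $\sigma>0$. Exactly $\operatorname{rank}G$ of these values are then matched with zeros in (6). Their squares sum to at least
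$$\sum_i\min\{\sigma,\ell g_i\}^2\ge\min\{1,\sigma/(\ell g)\}^2\,\ell^2\|G\|_F^2 .$$
Thus $\sigma\le\varepsilon\ell g$.

Each singular value of $Z$ is zero or at least $\sqrt\alpha$. If $\ell g\le\sqrt\alpha/2$, each $\ell g_i$ contributes at least $\ell^2g_i^2$ to (6), which contradicts $\varepsilon<1$. This proves the second claim.

Finally, $\operatorname{rank}D\le2r$ gives $(1-\varepsilon)\|D\|_F^2\le\langle G,D\rangle\le g\sqrt{2r}\|D\|_F$. Together with $\|G\|_F\le(1+\varepsilon)\|D\|_F$, this proves the third claim. ∎

## B Proof of Lemma 2 (Instability)

Lemma 1 gives $\sigma^2\le g^2/6$ and $\|G\|_F^2\le3rg^2$. In particular, $w_0$ exists. If $w_0<q/2$, then
$$g^2=(1+w_0/c)(w_0+\sigma^2)<\tfrac32\big(\tfrac12+\tfrac16\big)g^2=g^2,$$
which is impossible. So $w_0\ge q/2$.

Put $a=w_0/(2\Lambda)\ge q/8$, and suppose that (4) has no eigenvalue in the half-plane $\operatorname{Re}w>a$. We will derive incompatible bounds on a normalized resolvent at $w_0$.

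**Step 1: Normalization.** In the variables $(X,Y)=(\Xi/\sqrt c,Y)$, the generator of (4) is $-\mathcal J$, where
$$\mathcal J=\mathcal T^*\mathcal M\mathcal T+\sqrt c\,\mathcal K,\qquad \mathcal T(X,Y)=\sqrt cBX+YW,\qquad \mathcal K(X,Y)=(Y^\top G,GX^\top).$$
The operator $H=\mathcal T^*\mathcal T$ maps $(X,Y)$ to $(cX,YWW^\top)$.

Take decompositions $G=\sum_ig_iu_iv_i^\top$ and $WW^\top=\sum_{j\le r}\sigma_j^2p_jp_j^\top$. The vectors $(p_jv_i^\top,0)$ and $(0,u_ip_j^\top)$ are orthonormal eigenvectors of $H$, with eigenvalues $c$ and $\sigma_j^2$. The operator $\mathcal K$ swaps these two vectors and multiplies by $g_i$. It vanishes on the orthogonal complement of all such pairs.

For $\operatorname{Re}w>0$, using principal square roots, define
$$\Phi(w)=(w+H)^{-1/2}(w+\mathcal J)(w+H)^{-1/2}=I+N(w)+E(w).$$
Here $N$ comes from $\sqrt c\,\mathcal K$, and $E$ comes from $\mathcal T^*(\mathcal M-I)\mathcal T$. Since $\|\mathcal T(w+H)^{-1/2}\|\le1$, we have $\|E(w)\|\le\varepsilon$. The matrix $N(w)$ is normal, and its nonzero eigenvalues are $\pm\kappa_{ij}(w)$, where
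$$\kappa_{ij}(w)=g_i\sqrt c\,(w+c)^{-1/2}(w+\sigma_j^2)^{-1/2}.$$

By our supposition, $\Phi$ is invertible on $\operatorname{Re}w>a$. The largest $\kappa_{ij}(w_0)$ equals $1$, so $I+N(w_0)$ is singular. Therefore
$$\|\Phi(w_0)^{-1}\|\ge1/\varepsilon. \tag{7}$$

Let $y_0=120\varepsilon\le1/2$, and consider the region
$$\Omega=\{w_0e^{x+\mathrm iy}:|x|\le\log\Lambda,\ |y|\le y_0\}.$$
On $\Omega$ we have $|w|\ge2a\ge q/4$ and $\operatorname{Re}w-a\ge|w|/3$.

**Step 2: A sharp bound on the sides $|y|=y_0$.** If $\sigma_j\ge2g$, then $|\kappa_{ij}|\le1/2$. Otherwise, $s=\min\{c,\sigma_j^2\}\le4q\le16|w|$, so
$$|\arg(w+s)|\ge\arctan\frac{\sin y_0}{17}\ge\frac{y_0}{18}.$$
The arguments of $w+c$ and $w+\sigma_j^2$ have the same sign, and each has size at most $y_0$. Hence $y_0/36\le|\arg\kappa_{ij}|\le y_0$, and $|1\pm\kappa_{ij}|\ge\sin(y_0/36)\ge y_0/40$.

In both cases $|1\pm\kappa_{ij}|\ge3\varepsilon$. Since $N$ is normal and $\|E\|\le\varepsilon$,
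$$\|\Phi(w)^{-1}\|\le1/(2\varepsilon)\qquad\text{for }w\in\Omega\text{ with }|y|=y_0. \tag{8}$$

**Step 3: A coarse bound on all of $\Omega$.** For $\operatorname{Re}w>a$ and $s\ge0$, we have $|w+s|\ge(w_0+s)/(2\Lambda)$. Thus $|\kappa_{ij}(w)|\le2\Lambda g_i/g$ and $\|N\|_F^2\le24r^2\Lambda^2$. The matrix $F=(I+E)^{-1}N$ therefore satisfies
$$\|F\|_F^2\le Q:=30r^2\Lambda^2,\qquad \Phi=(I+E)(I+F).$$
This bound involves neither $d$ nor $K$. The function
$$h(w)=Q/2+\operatorname{Re}\operatorname{tr}F(w)-\log|\det(I+F(w))|$$
is harmonic on $\operatorname{Re}w>a$.

The singular values $s_i$ of $I+F$ satisfy $\sum_i(s_i^2-1)=2\operatorname{Re}\operatorname{tr}F+\|F\|_F^2$. Sum the inequality $\log s_i\le(s_i^2-1)/2$, first over all $i$ and then over all but the smallest singular value. This gives
$$h\ge0,\qquad \log\|(I+F)^{-1}\|\le h+\tfrac12 .$$

Let $w_1=13w_0$. Since $\min\{c,\sigma^2\}\le q\le2w_0$, the product $(w+c)(w+\sigma^2)$ grows at least fivefold from $w_0$ to $w_1$. Hence $\|N(w_1)\|\le5^{-1/2}$ and $\|F(w_1)\|\le1/2$. Apply $|\log(1+z)-z|\le|z|^2$ to the eigenvalues of $F(w_1)$, whose squared moduli sum to at most $Q$. We obtain $h(w_1)\le3Q/2$.

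For $w\in\Omega$, Harnack's inequality in the half-plane gives
$$h(w)\le\frac{(|w-a|+w_1-a)^2}{(\operatorname{Re}w-a)(w_1-a)}\,h(w_1)\le\frac{(|w|+13w_0)^2}{4|w|w_0}\,h(w_1)\le49\Lambda\,h(w_1).$$
Consequently, for an absolute constant $C$,
$$\log\|\Phi(w)^{-1}\|\le Cr^2\Lambda^3\qquad\text{on }\Omega. \tag{9}$$

**Step 4: The maximum principle.** The function $\log\|\Phi(w_0e^{x+\mathrm iy})^{-1}\|$ is subharmonic in $(x,y)$. Let $\theta=\pi/(3y_0)=\pi/(360\varepsilon)$, so that $\cos(\theta y)\ge1/2$ for $|y|\le y_0$. By (8) and (9), the harmonic function
$$\log\frac1{2\varepsilon}+2Cr^2\Lambda^3\,\frac{\cosh(\theta x)\cos(\theta y)}{\cosh(\theta\log\Lambda)}$$
dominates it on the boundary of the rectangle, and hence at the center. With (7), this gives
$$\log2\le4Cr^2\Lambda^{3-\theta}.$$
For small $c_1$ we have $\theta\ge6$, and therefore $\Lambda^{\theta-3}\ge\Lambda^{\theta/2}\ge r^{\pi/(720c_1)}$. If $c_1$ is small enough, this exceeds $6Cr^2$ for all $r\ge3$, a contradiction. ∎

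## C Proof of Lemma 3 (Traps in Linear Models)

Work in $\mathbb R^n\oplus\mathbb R^j$ with $B=\binom{I_n}{0}$, and let $\mathbb E$ denote the average over agents. We specify each agent by a head $\omega\in\mathbb R^n$, a residual $v\in\mathbb R^j$, and a block matrix $M$. Its true weight is defined as
$$z=\binom\omega0-M^{-1}\binom0v. \tag{10}$$
This gives an equilibrium whenever $\mathbb E[v\omega^\top]=0$. Write $\xi$ for an agent's head perturbation, and identify $Y$ with its lower $j\times n$ block. Then (4) becomes
$$\dot\xi=-c\big(M_{11}\xi+M_{12}Y\omega+Y^\top v\big),\qquad \dot Y=-\mathbb E\big[(M_{21}\xi+M_{22}Y\omega)\omega^\top+v\xi^\top\big]. \tag{11}$$

### C.1 A fixed stepsize ratio: part (a)

Let $U$ be the strictly upper triangular $n\times n$ matrix with $U_{il}=1/(l-i)$ for $l>i$. Hilbert's inequality states that $\|U-U^\top\|\le\pi$. The largest eigenvalue $\ell$ of $U+U^\top$ is simple, by Perron–Frobenius. Testing on the all-ones vector gives
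$$\ell\ge2\Big(\sum_{i\le n}\tfrac1i-1\Big)\ge2\log n-1.$$
Thus $N=\ell I-U-U^\top$ is positive semidefinite, and its kernel is spanned by a unit vector $e$.

Take $j=1$ and $g^2=\ell-1$. Give every agent the matrix
$$M=\operatorname{diag}(M_{11},1),\qquad M_{11}=\big(I+(U-U^\top)/g^2\big)^{-1}.$$
Because $U-U^\top$ is skew-symmetric, $\|M-I\|\le\pi/g^2\le\pi/(2\log n-2)$.

There are $n$ agents. The first $n-1$ have $v=0$, and their heads are eigenvectors of $N$, scaled so that $\mathbb E[\omega\omega^\top]=N$. The last has $\omega=0$ and $v=g\sqrt n$. Then $\mathbb E[v\omega^\top]=0$. The weights (10) span $e^\perp\oplus\mathbb R$, which has dimension $n$ and is orthogonal to $Be$. Hence $\|B_\perp^{*\top}B\|=1$.

In (11), the first $n-1$ head perturbations decouple and decay. The remaining variables $x=\mathbb E[v\xi]$ and $y=Y^\top$ satisfy
$$\dot x=-c(M_{11}x+g^2y),\qquad \dot y=-Ny-x .$$
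An eigenvalue $w$ with $\operatorname{Re}w\ge0$ must be an eigenvalue of $-N+g^2(M_{11}+w/c)^{-1}$. This matrix is bounded uniformly in such $w$ and in $c$, so $|w|$ is bounded. If such eigenvalues existed for arbitrarily large $c$, a limit point would be an eigenvalue of
$$-N+g^2M_{11}^{-1}=2U-I .$$
The only eigenvalue of this matrix is $-1$. So the equilibrium is stable for all large $c$.

Finally, multiplying all heads and weights by $a>0$ is equivalent, after a time change, to replacing $c$ by $c/a^2$. A small $a$ therefore gives a trap for any prescribed $c$. ∎

### C.2 All stepsize ratios at once: part (b)

Let $\tau=2\log\log n/\log n\le1/2$ and $b=\tan(\pi\tau/2)\le2\tau$.

**A fractional difference matrix.** Let $S$ be the $n\times n$ upper shift, and define $N_0=(I-S)^\tau$ by the binomial series. This is a triangular Toeplitz matrix whose eigenvalues all equal $1$. For $x\in\mathbb C^n$,
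$$x^*N_0x=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm i\vartheta})^\tau\Big|\sum_lx_le^{-\mathrm il\vartheta}\Big|^2d\vartheta .$$
The factor $(1-e^{\mathrm i\vartheta})^\tau$ has argument at most $\pi\tau/2$ in absolute value. Hence $N=(N_0+N_0^\top)/2$ is positive definite, and
$$|\operatorname{Im}x^*N_0x|\le b\operatorname{Re}x^*N_0x. \tag{12}$$

For unit $x$, Jensen's inequality gives $x^*Nx\le(x^*(2I-S-S^\top)x)^{\tau/2}$. The second smallest eigenvalue of $2I-S-S^\top$ is $4\sin^2(\pi/(n+1))$. By the min–max principle, the two smallest eigenvalues of $N$ are at most $(2\pi/n)^\tau$. Let $\Pi$ be the orthogonal projector onto two corresponding eigenvectors, so that $\Pi N=N\Pi$. Fix a unit vector $f\in\ker\Pi$.

Let $F$ reverse the order of the coordinates, so that $FN_0F=N_0^\top$. Then $N'=\frac12(N_0-N_0^\top)F$ is real symmetric. For the unitary matrix $U=(I+\mathrm iF)/\sqrt2$, direct multiplication gives
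$$U^*N_0U=N+\mathrm iN' .$$
So all eigenvalues of $N+\mathrm iN'$ equal $1$. By (12), both matrices $N_\pm=\frac12(N\pm N'/b)$ are positive semidefinite.

**The agents.** Take $j=2$, and let $\mathsf J$ be the rotation of $\mathbb R^2$ by $\pi/2$. There is one agent for each choice of

- signs $\varsigma,\chi\in\{\pm1\}$,
- a column $\omega$ of $\sqrt{2n}\,N_\varsigma^{1/2}$, and
- a vector $u\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$.

Thus $\mathbb E[\omega\omega^\top]=N$, $b\,\mathbb E[\varsigma\omega\omega^\top]=N'$ and $\mathbb E[uu^\top]=I/2$.

Write $p=\Pi\omega=\|p\|\hat p$, where $\hat p$ is a unit vector in the range of $\Pi$. With $a=(1+b^2)/\tau$, set
$$v=a\|p\|u,\qquad M=\begin{pmatrix}I&\tau(\chi f-\hat p)u^\top\\ \tau u(\chi f+\hat p)^\top&I+\varsigma b\,\mathsf J\end{pmatrix}.$$
Then $\|M-I\|\le b+\sqrt2\tau\le7\log\log n/\log n$. Averaging over $u$ gives $\mathbb E[v\omega^\top]=0$.

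**The true subspace.** Since $f$ and $\hat p$ are unit vectors, $M_{21}M_{12}=0$. Also $u^\top M_{22}^{-1}u=1/(1+b^2)$. Hence (10) reads
$$z=\binom{\omega+M_{12}M_{22}^{-1}v}{-M_{22}^{-1}v}=\binom{(I-\Pi)\omega+\chi\|p\|f}{-M_{22}^{-1}v}.$$
These vectors lie in $\ker\Pi\oplus\mathbb R^2$. Their averages over $\chi$ and $u$ span the first summand, and their differences over $u$ span the second. So the rank is $n$. The range of $B\Pi$ is orthogonal to every $z$, so $\|B_\perp^{*\top}B\|=1$.

**Stability.** Suppose (11) has an eigenvalue $w$ with $\operatorname{Re}w\ge0$. Its eigenvector satisfies
$$(1+w/c)\xi=-(M_{12}Y\omega+Y^\top v),$$
so $Y\neq0$. Substituting this into the equation for $Y$ and using $M_{21}M_{12}=0$, we get
$$(1+w/c)(w+\mathcal N)Y=\mathbb E[M_{21}Y^\top v\omega^\top]+\mathbb E[v(M_{12}Y\omega)^\top]+\mathbb E[vv^\top]Y, \tag{13}$$
where $\mathcal NY=\mathbb E[M_{22}Y\omega\omega^\top]=YN+\mathsf JYN'$.

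Under the identification of $\mathbb R^2$ with $\mathbb C$, the real operator $\mathcal N$ is right multiplication by $N+\mathrm iN'$. So $\mathcal N-I$ is nilpotent.

After averaging over $\chi$ and $u$, the first two terms on the right of (13) are $\frac{a\tau}2Y\Pi N$ and $-\frac{a\tau}2YN\Pi$. They cancel. The third term is $g^2Y$, where for large $n$
$$g^2=\frac{a^2}2\operatorname{tr}(\Pi N)\le\frac4{\tau^2}\Big(\frac{2\pi}n\Big)^\tau=\frac{(2\pi)^\tau}{(\log\log n)^2}<1 .$$
Thus (13) forces $(1+w/c)(1+w)=g^2$. The left side has modulus at least $1$, which is a contradiction for every $c>0$.

To increase the dimension, add coordinates on which $M=I$ and $v=0$. The new rows $Y'$ decouple and satisfy $\dot Y'=-Y'N$, which is stable. ∎

## D Proof of Lemma 4 (Realization)

Let $(\tilde M^k,\tilde z^k)$ be the linear model in $\mathbb R^{d-1}$, with equilibrium $(\tilde B,\tilde\omega^k)$. Add a first coordinate, with unit vector $e_0$.

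**The environments.** There is one action. The states are pairs $(s,i)$, with $s$ on the unit sphere of $\mathbb R^d$ and $i\in\mathbb Z/L\mathbb Z$. Let $\mu$ be the uniform distribution, and set
$$\phi(s,i)=s,\qquad R(s,i)=U_r\,e_0^\top s,$$
where $U_r$ will be large. Each $k$ gives two agents $(k,\pm)$.

Put $b=2^{-1/L}$. Define $D_0=(I-\tilde M^k)/(\rho^Lb^{L-1})$, and $D_i=bI$ for $i\ne0$. Then $\|D_i\|\le b<1$ for all $i$. Let
$$C_i=\begin{pmatrix}0&0\\ \pm h_i&D_i\end{pmatrix},\qquad h_i=\frac{(I-\rho D_i)\tilde z^k}{\rho U_r}.$$
For large $U_r$, every $C_i$ has norm at most $1$. Therefore $C_i^\top$ is the mean of a random orthogonal matrix $O_i$: in a singular value decomposition, replace each singular value by a random sign with that mean.

From $(s,i)$, agent $(k,\pm)$ moves with probability $\rho$ to $(O_is,i+1)$, using a fresh copy of $O_i$. Otherwise it draws a new state from $\mu$.

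Its kernel is $P=\rho\tilde P+(1-\rho)\mathbf 1\mu$, where $\tilde P$ preserves $\mu$. Hence $P^\tau-\mathbf 1\mu=\rho^\tau(\tilde P^\tau-\mathbf 1\mu)$, which gives both mixing bounds. The features have norm $1$, mean zero and covariance $I/d$. The average reward is zero.

**Value functions.** For $f_x(s,i)=s^\top x$, we have $Pf_x(s,i)=\rho s^\top C_ix$. The vector $z=(U_r,\pm\tilde z^k)$ satisfies $z-\rho C_iz=U_re_0$ for all $i$. Thus $f_z-Pf_z=R$. Since $P^\tau f_z\to0$, the value function is exactly $f_z$. These weights span $\mathbb Re_0\oplus\operatorname{span}\{\tilde z^k\}$, so Assumption 4 holds for some $\alpha>0$.

**TD matrices.** Iterating the formula for $Pf_x$ and taking $\nu=1/d$ gives
$$M^{k,\pm}=I-\frac{\rho^L}L\sum_iC_iC_{i+1}\cdots C_{i+L-1}=\begin{pmatrix}1&0\\ \pm a^k&\tilde M^k\end{pmatrix},\qquad a^k=O(1/U_r). \tag{14}$$
Indeed, each product contains $D_0$ exactly once in its lower right block. The deviation is at most $\rho^L<1$, so Assumption 1 holds.

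**The equilibrium.** Take $B=\operatorname{diag}(1,\tilde B)$ and $\omega^{k,\pm}=(U_r,\pm\tilde\omega^k)$. The residual of agent $(k,\pm)$ is $(0,\pm\tilde M^k(\tilde B\tilde\omega^k-\tilde z^k))$. The residuals cancel in pairs, so this is an equilibrium. Its largest principal angle to the true subspace is unchanged.

The dynamics and the equilibrium are invariant under the map that swaps $(k,+)$ with $(k,-)$ and applies $\operatorname{diag}(1,-I)$ in both $\mathbb R^d$ and $\mathbb R^r$. So (4) splits into an even and an odd part. Write head perturbations as $(\xi_0,\tilde\xi)$, and let $y_0$ be the first column of $Y$.

- In the even part, $y_0=0$, $\xi_0^{k,+}=\xi_0^{k,-}$ and $\tilde\xi^{k,+}=-\tilde\xi^{k,-}$. The first row of (14) gives $\dot\xi_0=-c\xi_0$. On the invariant subspace $\xi_0=0$, the equations are exactly the linearization of the linear model. This part is therefore stable whenever the linear model's equilibrium is.
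- In the odd part, only the column $y_0$ of $Y$ can be nonzero. Then $\|\Delta\|_F^2=\|\Xi\|_F^2+U_r^2\|y_0\|^2$, and the right side of (5) is at most
$$-(1-\rho^L)\big(\|\Xi\|_F^2+U_r^2\|y_0\|^2\big)+2\|G\|\,\|y_0\|\,\|\Xi\|_F .$$
Since $G$ does not depend on $U_r$, we may take $U_r>\|G\|/(1-\rho^L)$. The form is then negative definite, so this part is stable for every $c$. ∎

## E Proofs of Theorems 5 and 6

**Theorem 5.** Take $c_0\le c_1\log2$. Lemma 1 gives $g^2\ge\alpha/5$, so $q/8\ge\min\{c,\alpha\}/40$. Part (a) is Lemma 2 with $\Lambda=2$.

For (b), put $x=1+w_0/c$. The equation for $w_0$, Lemma 1, and $c\le\alpha/(2r)$ give
$$1=\frac{x(\sigma^2+w_0)}{g^2}\le2\varepsilon^2x+\frac{3x^2}r .$$
Hence $x\ge\min\{1/(4\varepsilon^2),\sqrt{r/6}\}\ge1+\log r$ once $r$ exceeds an absolute constant. Since $q\le c$, Lemma 2 then applies with $\Lambda=\log r$. For the remaining bounded values of $r$, use $\Lambda=2$ and decrease $c_0$. ∎

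**Theorem 6.** Apply Lemma 3 with $n=r-1$. For large $r$, the deviation in each part is at most $\rho^L/2$, so Lemma 4 applies. In part (a) the matrices $\tilde M^k$ are identical. By (14), the matrices $A_L^k$ then become arbitrarily close as $U_r$ grows. ∎

## F Proof of Corollary 8

Let $\theta=(B,W)$, and let $\operatorname{dist}(\theta)$ be the distance to the orbit of the trap under changes of basis. Choose $a_1>0$ so that, on $\mathcal U=\{\operatorname{dist}\le a_1\}$, the heads lie strictly inside the projection ball and $\|B_\perp^{*\top}B\|\ge0.99$.

Changes of basis act freely and isometrically, and the trap is an exponentially stable equilibrium of the quotient flow. Hence there are $a_0,\tau_0>0$ with the following property. Every solution of (3) that starts with $\operatorname{dist}\le a_0$ keeps $\operatorname{dist}\le a_1/2$, and has $\operatorname{dist}\le a_0/2$ from time $\tau_0$ on.

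The increment inside the QR step is orthogonal to $B_t$, so the triangular factor is $I+O(\zeta^2)$. On $\mathcal U$, for small $\zeta$, iteration (2) therefore has the form
$$\theta_{t+1}=\theta_t+\zeta\sum_ip_i(\theta_t,\eta_t)\,\psi_{i,t}+O(\zeta^2).$$
The sum is finite, the $p_i$ are polynomials, and $\psi_{i,t}$ is a bounded function of one agent's $t$-th block of transitions. Replacing each $\psi_{i,t}$ by its stationary mean turns the sum into $\nu/L$ times the vector field (3). This holds for every value of $\eta_t$, because $\mathbb E_\mu\phi=0$.

By Assumption 2, the conditional means of the centered $\psi_{i,t}$ decay geometrically. Their partial sums are thus martingales with bounded increments, up to bounded remainders. Apply Azuma's inequality and a union bound. With probability $1-O(1/T)$, all such sums over intervals in $[0,T]$ of length at most $\lceil\tau_0L/(\nu\zeta)\rceil$ are $O(\sqrt{\log T/\zeta})$.

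The estimates $\eta_t$ are bounded, and both $\theta_t$ and $\eta_t$ move by $O(\zeta)$ per step. On the event above, summation by parts and Grönwall's inequality show that, on each such interval and until they leave $\mathcal U$, the iterates stay within $O(\sqrt{\zeta\log T})$ of the solution of (3) with the same starting point.

For large $T$, this error is less than $\min\{a_0,a_1\}/2$. A full interval that begins with $\operatorname{dist}\le a_0$ therefore stays in $\mathcal U$ and ends with $\operatorname{dist}\le a_0$. Induction over consecutive intervals proves the claim for the open set $\{\operatorname{dist}<a_0\}$. ∎
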